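\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Quantum annealing reaches the overlap-gap scale\\ of the symmetric binary perceptron at small margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study annealing in a transverse field for the symmetric binary perceptron with Gaussian patterns, a random constraint satisfaction problem in which almost all solutions are isolated. The cost function is a power of a smoothed maximum of the constraints. We prove that, at small margin $\kappa$, an explicit schedule of polylogarithmic duration solves typical instances with probability close to one at every constraint density $\alpha\le c\kappa^2\ln(1/\kappa)$. Up to the constant $c$, this is the density at which the overlap gap property stops stable classical algorithms. It lies beyond the reach of online algorithms. The proof replaces the spectral gap by a virial theorem for qubits.
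\end{abstract}

\maketitle

Quantum annealing looks for a low-energy configuration of a cost function $H_P$ by evolving $N$ qubits under $H=H_P+\Gamma H_Q$, with $H_Q=-\sum_i\sigma_i^x$, while $\Gamma$ is lowered~\cite{annealing}. Its natural test is a random problem with $M=\alpha N$ constraints. One wants to know up to which density $\alpha$ it finds solutions, and which feature of the solution space sets this limit.

Foini, Semerjian and Zamponi~\cite{FSZ} showed in a toy model that the transverse field favors clusters of solutions according to their internal entropy. Competition between clusters then produces level crossings, which were expected to obstruct the algorithm~\cite{FSZ,AKR,review}. Baldassi and Zecchina~\cite{BZ} later argued, from a replica computation and simulations, that the same preference helps in the binary perceptron, because it selects rare dense regions of solutions. Proofs of efficient annealing usually go through the spectral gap, which has been controlled mainly for symmetric or effectively one-dimensional costs~\cite{Reichardt,BBA}.

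The symmetric binary perceptron~\cite{APZ} allows a quantitative version of the question, since its thresholds separate widely when the margin $\kappa$ is small:
{\it i)} solutions exist up to a density of order $1/\ln(1/\kappa)$, but at every positive density below it almost all of them are isolated~\cite{frozen};
{\it ii)} algorithms that attain Spencer's discrepancy bound succeed up to order $\kappa^2$~\cite{discrepancy}, and online algorithms fail beyond that order~\cite{online};
{\it iii)} from order $\kappa^2\ln(1/\kappa)$ on, an overlap gap property rules out stable classical algorithms~\cite{GKPX}. This last scale also appears in the study of atypical solutions~\cite{BEKZ}.

We prove here that quantum annealing reaches the third scale. The result holds for Gaussian patterns and small $\kappa$. It uses a smoothed cost function and a schedule that is slow at first and fast at the end. We do not track the ground state. We bound the work done on the system by every state that it can occupy, so level crossings among these states are harmless. No speedup over general classical algorithms is claimed; for the threshold of classical Lipschitz algorithms see the work announced in~\cite{HSS}.

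Several ideas come from elsewhere. The dilation generator is the usual tool of positive commutator estimates~\cite{Mourre} and of scale-invariant driving~\cite{Jarzynski}, and adiabatic theorems without a gap go back to~\cite{AE}. Qubits have no dilation generator. We build one from coherent states~\cite{Lieb}, by estimating a collective momentum from the phases of the spins. This resembles the decoding step of Regev's reduction and its descendants~\cite{Regev}, but here the decoder appears only in the proof.

\paragraph*{Model and result.---}
Let $M=\lfloor\alpha N\rfloor$, and let $G$ be an $M\times N$ matrix of independent centered Gaussian variables of variance $1/N$. A configuration $\sigma\in\{\pm1\}^N$ has fields $h=G\sigma$. It is a {\it solution} if $\max_\mu|h_\mu|\le\kappa$. Fix $\beta\in(0,1/2)$ and set
\beq
b=N^\beta,\qquad S=\sum_\mu2\cosh(bh_\mu),\qquad V=\frac{\ln S}{b},\qquad p=\lceil\ln(1/\alpha)\rceil,\qquad H_P=NV^p .
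\eeq
The function $V$ is convex, and
\beq\label{V}
|\nabla V|_1\le1,\qquad V-\frac{\ln 2M}{b}\le h\cdot\nabla V\le\max_\mu|h_\mu|\le V .
\eeq
The algorithm starts from the uniform superposition $|+\ra$, evolves under $H_P+\Gamma(t)H_Q$, and measures all the $\sigma_i^z$.

\stat{Theorem}{There are absolute constants $\alpha_0,C>0$ with the following property. For each fixed $0<\alpha\le\alpha_0$ there is a continuous decreasing schedule $\Gamma(t)$, independent of $G$, of duration $O_\alpha((\ln N)^C)$. With probability tending to one over $G$ as $N\to\infty$, the output satisfies
\beq\label{main}
\max_\mu|h_\mu|\le C\sqrt{\frac{\alpha}{\ln(1/\alpha)}}
\eeq
with probability at least $1-\alpha^{1/1000}$. In particular, for all small $\kappa$ the output is a solution with this probability whenever $\alpha\le c\kappa^2\ln(1/\kappa)$, where $c>0$ is absolute.}

The success probability can be raised by repetition. The constants are not optimized.

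Write $\Gamma=r^p/2$ and $\rho=\ln(1/r)$. After a shift of the energy and a rescaling of time by $r^p$, the Hamiltonian becomes
\beq
L=K+W,\qquad K=\sum_i\frac{1-\sigma_i^x}2,\qquad W=N(V/r)^p .
\eeq
Thus $r$ is the half-width of a box that confines the fields. With $E=L/N$, the pressure on the box is $\partial_\rho E=pW/N$. The spectral projector on $E\le F$ is denoted by $Q_F$.

The logarithm in (\ref{main}) has a simple origin. Confining $M$ fields to a width $r$ gives them a momentum $s$ with $|s|^2$ of order $M/r^2$. This momentum rotates spin $i$ about the $z$ axis by the angle $(G^Ts)_i$, and leaves a transverse magnetization $m=e^{-|s|^2/2N}$. Spencer's bound corresponds to $m$ of order one. We shall follow the system until $m$ is a small power of $\alpha$.

Throughout, $\alpha$ is sufficiently small, and $r\le\ln N$ is bounded below by a positive function of $\alpha$. The constants $C,c$ are absolute unless they carry a subscript. An error is {\it small} if it is bounded by a negative power of $N$, and {\it negligible} if it decays faster than every power. Both notions allow constants that depend on $\alpha$ and $\beta$. The signs $\approx$, $\lessapprox$ and $\gtrapprox$ indicate a small additive error.

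\paragraph*{The patterns.---}
With probability tending to one, the following bounds hold:
\begin{gather}
\max_{\mu,i}|G_{\mu i}|\le\gamma:=3\sqrt{\ln N/N},\qquad \|GG^T-1\|\le C\sqrt\alpha,\label{G1}\\
\|G_I\|^2\le C\eps\ln(1/\eps)\quad\text{for all }\alpha\le\eps\le1/2,\ |I|\le\eps N,\label{G2}\\
\Big|\frac1N\sum_i\cos(G^Ts)_i-e^{-|s|^2/2N}\Big|\le\alpha^{1/3}\quad\text{for all }|s|\le2\sqrt{pN}.\label{G3}
\end{gather}
Here $G_I$ consists of the columns in $I$. The first two lines follow from union bounds and the Gaussian tail estimates for entries and extreme singular values~\cite{HDP}. For the third, apply Hoeffding's inequality on a net of mesh $\sqrt{\alpha N}$, which has at most $\alpha^{-M}$ points. Both functions of $s$ are $2/\sqrt N$-Lipschitz. From now on $G$ is a fixed matrix with these properties.

Let $v$ be a unit vector. By (\ref{G2}), the $\lfloor\eps N\rfloor$ largest of the numbers $(G^Tv)_i^2$ have sum at most $C\eps\ln(1/\eps)$. Each of the others is therefore at most $C\ln(1/\eps)/N$. Hence
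\beq\label{spread}
\|G\diag(u)G^T\|\le C\ln(1/\eps)\,\big(\eps+|u|_1/N\big)\qquad\text{if }|u|_\infty\le2 .
\eeq

\paragraph*{Coherent states.---}
Let $n_i=(x_i,y_i,z_i)$ be points of the unit sphere, with uniform probability measure $dn_i$. To a function $f(n)$, called a symbol, we associate the operator
\beq
\hat f=\int f(n)\bigotimes_i(1+n_i\cdot\vec\sigma_i)\,dn_i .
\eeq
This map is positive and sends $1$ to $1$. A unit vector $\varphi$ therefore defines a probability law $\nu_\varphi$, with expectation $\Ex_\varphi f=\la\varphi,\hat f\varphi\ra$. Moreover $\|\hat f\varphi\|^2\le\Ex_\varphi f^2$. We abbreviate $\la\varphi,Y\varphi\ra$ to $\la Y\ra$, and put
\[
w_i=x_i+iy_i,\qquad (T_sw)_i=e^{i(G^Ts)_i}w_i,\qquad \tilde h=3Gz,\qquad\tilde v=3Gy,\qquad\tilde m=\frac3N\sum_ix_i .
\]
The operators with symbols $\tilde h$ and $\tilde m$ are $h$ and $1-2K/N$. Covariance under rotations gives, for Lipschitz symbols,
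\beq\label{cov}
\tfrac i2[h_\mu,\hat f]=\widehat{D_\mu f},\qquad i[K,\hat f]=\widehat{\DD f},
\eeq
where $D_\mu=\sum_iG_{\mu i}(x_i\partial_{y_i}-y_i\partial_{x_i})$ generates $T_s$ and $\DD=\sum_i(z_i\partial_{y_i}-y_i\partial_{z_i})$. Since $\frac12\{\sigma^z,1+n\cdot\vec\sigma\}=\sigma^z+z$, an integration by parts on the sphere also gives
\beq\label{prod}
\widehat{3z_if}=\tfrac12\{\sigma_i^z,\hat f\}+\widehat{\nabla_iz_i\cdot\nabla_if},
\eeq
and likewise with $x$ in place of $z$.

Three further bounds will be needed:
\beq\label{mom}
\Ex_\varphi|\tilde h|^2\le\la|h|^2\ra+CM,\qquad
\Ex_\varphi|\tilde v|^2\le4\|G\|^2\la K\ra+CM,\qquad
D(\nu_\varphi\|\nu_+)\le\la K\ra .
\eeq
In the last one, $D$ is the relative entropy and $\nu_+$ has density $\prod_i(1+x_i)$.

For the first two, expand the squares. The diagonal terms are at most a constant times ${\rm tr}\,G^TG\le2M$. This proves the first bound. For the second, let $c_i=|+\ra\la-|$ act on spin $i$. The off-diagonal part of $\Ex_\varphi(|\tilde v|^2+|\tilde h|^2)$ equals $4\sum_{i\ne j}(G^TG)_{ij}\la c_i^\dagger c_j\ra$, which is at most $4\|G\|^2\la K\ra$.

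For the third, consider one qubit with Bloch vector $u$. The integral $\int(1+u\cdot n)\ln(1+u\cdot n)\,dn$ is convex and rotation invariant in $u$, so it is largest at $|u|=1$. The relative entropy is thus at most $(1-u_x)\int x\ln(1+x)\,dn=(1-u_x)/2$. Given $n_1,\dots,n_{i-1}$, the law of $n_i$ is that of a single qubit whose Bloch vector has average $\la\vec\sigma_i\ra$. The chain rule gives the claim.

If $r\le1$ and $\varphi\in{\rm ran}\,Q_1$, then $\la V^p\ra\le1$ and $|h|^2\le MV^2$. In that case
\beq\label{hsmall}
\Ex_\varphi|\tilde h|^2\le CM .
\eeq

\paragraph*{Low-energy states.---}
The {\it tube} is the set of points $h+y$ with $h\in G[-1,1]^N$, $y\in\mathbb C^M$ and $|y|_\infty\le1/b$. On it, $\re S(h+y)\ge S(h)/6$ and $|S(h+y)|\le3S(h)$. So $V$ is analytic there, and $|V(h+y)-V(h)|\le C/b$. Let $\theta=1/(20b\gamma N)$. Note that $\theta N$ is at least a positive power of $N$. The next lemma is a Combes--Thomas estimate~\cite{CT}.

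\stat{Lemma 1}{(a) If $\Phi$ is analytic on the tube, then $\|e^{\theta K}\Phi(h)e^{-\theta K}\|\le C\sup|\Phi|$.
(b) For $0\le F\le1$, $\|e^{\theta K}Q_F\|\le e^{\theta N(F+o(1))}$.
(c) The commutator $[(1+E)^{-1},K/N]$ has small norm.}

\pf Suppose that $|\Phi(h+y)-\Phi(h)|\le B(1+V(h))^n$ on the tube. Expand ${\rm ad}_K^k\Phi$ over sequences of $k$ sites. A sequence with $j$ distinct sites gives $\pm2^{-j}$ times a $j$-fold spin-flip difference of $\Phi$, multiplied by a product of $\sigma^x$ on some of those sites. By Cauchy's estimate, its nonzero entry in row or column $\sigma$ is at most $B(1+V(\sigma))^n(1+j)^n(jb\gamma)^j$. There are at most $(eN/j)^jj^k$ such sequences. The absolute row and column sums of ${\rm ad}_K^k\Phi$ are therefore at most
\beq\label{rows}
2B(1+V(\sigma))^n(1+k)^n(eb\gamma Nk)^k .
\eeq
Summing with weights $\theta^k/k!$, those of $e^{\theta K}\Phi e^{-\theta K}-\Phi$ are at most $C_nB(1+V(\sigma))^n$. The Schur test with $n=0$ gives (a).

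For $\Phi=V^p$ we can take $n=p$ and $B=C_p/b$. Then $\re(e^{\theta K}V^pe^{-\theta K})\ge V^p-C_p(1+V)^p/b\ge-o(1)$. Let $\varphi$ be a top unit eigenvector of $Q_Fe^{2\theta K}Q_F$, and put $\psi=e^{\theta K}\varphi$. Then
\[
\la\psi,(K-FN-o(N))\psi\ra\le\re\la e^{2\theta K}\varphi,(L-FN)\varphi\ra=\|\psi\|^2\la\varphi,(L-FN)\varphi\ra\le0 .
\]
Hence at least a fraction $c/N$ of $\|\psi\|^2$ lies in $K\le FN+o(N)+1$. This proves (b).

For (c), write the commutator as $r^{-p}N^{-1}(1+E)^{-1}[K,V^p](1+E)^{-1}$. Use (\ref{rows}) with $k=1$ and the inequality $r^{-p}(1+V)^p\le C_\alpha(1+E)$. The norm is at most $C_\alpha\gamma$.\epf

Call an open set $\EE$ of points $n$ {\it likely at energy $F$} if the following holds for some $k_0$ exceeding $F$ by a fixed amount: for every unit vector $\varphi$ in the subspace $K\le k_0N$, the probability $\nu_\varphi(\EE^c)$ is exponentially small in $N$. The following lemma is the virial identity.

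\stat{Lemma 2}{Let $\EE$ be likely at energy $F$. Let $a$ and $f_\mu$ be real symbols whose sizes and Lipschitz constants are polynomial in $N$. Suppose that $D_\mu a=f_\mu$ and $D_\nu f_\mu=0$ on $\EE$, for all $\mu,\nu$. Then
$\big(i[V^p,\hat a]-2pV^{p-1}\sum_\mu\partial_\mu V\,\hat f_\mu\big)Q_F$ is negligible. Consequently, for unit $\varphi\in{\rm ran}\,Q_F$,
\beq\label{virial}
2p\,r^{-p}\re\Big\la V^{p-1}\sum_\mu\partial_\mu V\,\hat f_\mu\Big\ra\approx\frac{\la i[L,\hat a]\ra-\Ex_\varphi\DD a}{N}.
\eeq}

\pf Call a vector {\it cold} if it equals $\Phi(h)\varphi$, with $\varphi$ a unit vector in ${\rm ran}\,Q_F$ and $\Phi$ analytic and polynomially bounded on the tube. Write $\hat o$ for any operator whose symbol is polynomially bounded and vanishes on $\EE$. Split $\Phi\varphi$ at $K=k_0N$. The definition of a likely set controls the lower part, and Lemma~1(a,b) controls the upper part. So, for every analytic $\Phi$, $\|\hat o\,\Phi\varphi\|$ is at most $\sup|\Phi|$ times a negligible quantity.

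Write $S=\sum_je^{\ell_j}$, with $\ell_j=\pm bh_\mu$, and set $\Theta_{jt}(Y)=(S+t)^{-1}[e^{\ell_j},Y](S+t)^{-1}$. Comparing matrix elements in the basis $|\sigma\ra$ gives
\beq\label{filter}
b[V,Y]=\sum_j\int_0^\infty\Theta_{jt}(Y)\,dt,\qquad
[e^{\ell_j},Y]=\frac12\Big\{e^{\ell_j},\int k(v)\,e^{iv\ell_j}[\ell_j,Y]e^{-iv\ell_j}\,dv\Big\}.
\eeq
Here $k(v)=\frac2\pi\ln\coth(\pi|v|/2)$ is the probability density with Fourier transform $\tanh(\omega/2)/(\omega/2)$, known from quantum belief propagation~\cite{QBP}. It decays like $e^{-\pi|v|}$. On the tube,
\[
|(S+t)^{-1}|\le\frac C{1+t},\qquad|e^{\ell_j}(S+t)^{-1}|\le C\min(1,\|S\|/t),\qquad|e^{iv\ell_j}|\le e^{|v|}.
\]
The product of the first two bounds has integral $O(\ln\|S\|)$, which is polynomial in $N$. A term $\hat o$ in $[\ell_j,Y]$ therefore contributes negligibly to (\ref{filter}) on cold vectors, even with the norm taken inside the integrals.

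By (\ref{cov}), this applies to all of $\Theta_{jt}(\hat f_\mu)$. In particular $[V,\hat f_\mu]$ is negligible on cold vectors. Next, $i[\ell_j,\hat a]=\pm2b\hat f_\mu+\hat o$, and $e^{iv\ell_j}\hat f_\mu e^{-iv\ell_j}-\hat f_\mu$ is an integral over $[0,v]$ of conjugates of some $\hat o$. What remains of $i\Theta_{jt}(\hat a)$ is $\pm b$ times
\[
(S+t)^{-1}\{e^{\ell_j},\hat f_\mu\}(S+t)^{-1}
=\frac{2e^{\ell_j}}{(S+t)^2}\hat f_\mu-\Theta_{jt}(\hat f_\mu)+\frac{2e^{\ell_j}}{S+t}\sum_{j'}\Theta_{j't}(\hat f_\mu).
\]
Only the first term survives. Hence $i[V,\hat a]-2\sum_\mu\partial_\mu V\hat f_\mu$ is negligible on cold vectors. Since $V$ maps cold vectors to cold vectors, the Leibniz rule gives the statement for $V^p$. Equation (\ref{virial}) then follows from (\ref{cov}).\epf

\paragraph*{The pressure at small energy.---}
To use Lemma 2 we need a symbol $P$ with $D_\mu P_\nu=\delta_{\mu\nu}$. We take the rotation that best aligns the spins with the transverse field. Define
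\beq
U_w(s)=\frac3N\sum_i\re(T_{-s}w)_i,\qquad
\Sigma_w(s)=-N\nabla^2U_w(s)=3G\diag(\re T_{-s}w)G^T .
\eeq
Then $U_w(0)=\tilde m$ and $N\nabla U_w(0)=\tilde v$. Let $\alpha\le\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant. Let $\GG_\eps$ be the set of $w$, with $|w_i|\le1$, for which
\beq\label{good}
|\tilde v|<\eps^{1/3}\sqrt N,\qquad\|\Sigma_w(0)-1\|<\eps^{1/4},\qquad
\max_{|s|\le2\sqrt{pN}}\big|U_w(s)-e^{-|s|^2/2N}\big|<\eps^{1/4}.
\eeq
This set is convex, relatively open, and invariant under $y\to-y$.

We claim that $\GG_\eps$ is likely at energy $\eps/2$. The projector on $K\le\eps N$ is at most $e^{2N\eps\ln(1/\eps)}$ times the product density matrix with Bloch vectors $(1-2\eps,0,0)$. For that state the $n_i$ are independent, with $\Ex x_i=(1-2\eps)/3$ and $\Ex y_i=0$. By (\ref{G1}) and (\ref{G3}), the mean of $w$ satisfies (\ref{good}) with room to spare. Nets and Hoeffding's inequality bound the three failure probabilities by a constant times
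\[
5^Me^{-c\eps^{2/3}N},\qquad9^Me^{-c\eps^{1/2}N/\ln(1/\eps)},\qquad\alpha^{-M}e^{-c\eps^{1/2}N}.
\]
In the second case we first remove the $\lfloor\eps N\rfloor$ largest coordinates of $G^Tv$, as before (\ref{spread}). The others satisfy $\sum_i(G^Tv)_i^4\le C\ln(1/\eps)/N$. Each bound beats the factor $e^{2N\eps\ln(1/\eps)}$, which proves the claim.

Let $w\in\GG_\eps$. On the ball $|s|\le2\eps^{1/3}\sqrt N$, inequality (\ref{spread}) gives $\|\Sigma_w(s)-1\|\le2\eps^{1/4}$. So $s\mapsto s+N\nabla U_w(s)$ contracts this ball into its interior. Its fixed point $P(w)$ is smooth in $w$ and odd in $y$. By uniqueness, $P(T_sw)=P(w)+s$ for $s$ near $0$. Moreover,
\beq\label{P}
|P-\tilde v|\le C\eps^{1/4}|\tilde v|,\qquad dP=3\Sigma_w(P)^{-1}G\im(T_{-P}\,dw),\qquad|\DD P|\le C(|\tilde h|+|P|).
\eeq
The last bound follows from the formula for $dP$, with $dw=iz$ and $1-\cos t\le|t|$. That formula and convexity also show that $P$ is $8$-Lipschitz. Extend $P$ to all $w$ by Kirszbraun's theorem, and take the part that is odd in $y$. Then $|P|\le8\sqrt N$ for all $n$.

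\stat{Lemma 3}{Let $\alpha\le\eps\le\eps_0$ and $F\le\eps/2$. The following inequalities hold for all unit $\varphi\in{\rm ran}\,Q_F$.

(a) Let $r\ge1$ and $\sqrt r/32\le u\le\sqrt r/16$. There is a Hermitian $A$, depending only on $G,\eps,u$, with $\|A\|\le C$ and
\[
p\la W\ra/N\lessapprox\la i[L,A]\ra+C_1\big(F+\alpha e^{-cr}+\alpha r^{-p/2}\big),
\]
where $C_1$ is absolute.

(b) Let $r\le1$ and $F\ge\alpha$. There is a Hermitian $A$, depending only on $G,\eps$, with $\|AQ_F\|\le C\sqrt\alpha$ and
\[
p\la W\ra/N\lessapprox\la i[L,A]\ra+(2+C\eps^{1/4})F+C\sqrt{\alpha F}.
\]}

\pf (b) Apply Lemma 2 with $a=\tilde h\cdot P$ and $f_\mu=\tilde h_\mu$, and put $A=\hat a/2N$. By (\ref{V}), the left side of (\ref{virial}) is $2p\la W\ra/N$ up to a small error. On $\GG_\eps$,
\[
-\DD a=\tilde v\cdot P-\tilde h\cdot\DD P\le(1+C\eps^{1/4})|\tilde v|^2+C|\tilde h|(|\tilde h|+|\tilde v|).
\]
The complement of $\GG_\eps$ contributes negligibly. The inequality follows from (\ref{mom}), (\ref{hsmall}) and $\la K\ra\le FN$. The norm bound follows from (\ref{hsmall}).

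(a) Take $f_\mu={\rm sgn}(\tilde h_\mu)(|\tilde h_\mu|-u)_+$, $a=f\cdot P$ and $A=\hat a/N$. The symbol $f_\mu$ depends only on $z$, so $\hat f_\mu$ is diagonal. Also $\|\hat f_\mu-h_\mu\|\le u$. By (\ref{V}),
\[
V^{p-1}\sum_\mu\partial_\mu V\hat f_\mu\ge V^{p-1}(V-2u)\ge\tfrac12V^p-(4u)^p .
\]
Since $2p(4u/r)^p\le\alpha r^{-p/2}$, it remains to prove that
\beq\label{tail}
-\Ex_\varphi\DD a\le C\big(\la K\ra+1+Me^{-cu^2}\big).
\eeq

For $\Lambda\in\mathbb R^M$ let $\Psi(\Lambda)^2=\sum_\mu(|\Lambda_\mu|-u/2)_+^2$. The function $\Psi\ge0$ is convex and $1$-Lipschitz. The term $\mu$ of $\DD a$ vanishes unless $|\tilde h_\mu|>u$, and it is at most $|\tilde v_\mu P_\mu|+|\tilde h_\mu\DD P_\mu|$ in size. Hence, on $\GG_\eps$, we have $|\DD a|\le8\sum_\Lambda\Psi(\Lambda)^2$, where $\Lambda$ runs over $\tilde h$, $\tilde v$, $P$ and $1_{\GG_\eps}\DD P$.

Suppose that $\Lambda$ is a centered $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration~\cite{HDP}, applied first to each coordinate and then to $\Psi(\Lambda)$, gives
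\beq\label{expmom}
\ln\Ex\,e^{c\Psi(\Lambda)^2}\le C\big(1+Me^{-cu^2}\big).
\eeq
Under $\nu_+$ and given $x$, the pairs $(y_i,z_i)$ are independent and uniform on circles. They are thus Lipschitz images of Gaussian variables. The vectors $\tilde h,\tilde v,P$ are centered by symmetry, so they satisfy (\ref{expmom}). Given $(x,y)$, the fourth vector is a linear function, of bounded norm, of the independent uniform signs of the $z_i$. By Jensen's inequality, replacing the signs by Gaussian variables of variance $\pi/2$ can only increase the left side of (\ref{expmom}). So (\ref{expmom}) holds under $\nu_+$ for all four vectors.

Finally, $\Ex_\varphi Y\le D(\nu_\varphi\|\nu_+)+\ln\Ex_+e^Y$ for every symbol $Y$. With (\ref{mom}), this gives (\ref{tail}).\epf

\paragraph*{The pressure at small transverse magnetization.---}
When $m$ is close to zero, the energy alone no longer places $w$ near a rotated copy of the set (\ref{good}). We keep track of this property separately. The cost function generates only the rotations $T_s$, and the transverse field moves $w$ at bounded speed. The property therefore persists for a short time. Fix
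\beq
\delta=\alpha^{1/1000},\qquad\eps_1=\delta^{64},\qquad\eta=\eps_1^{1/4}=\delta^{16}.
\eeq

\stat{Lemma 4}{For $0\le t\le\eta/4$ there are Hermitian operators $0\le X_t\le1$ and $A_t$, independent of $r$, with the following properties. Let $r\le1$ and $\delta\le m\le1-\delta$. Put $F=(1-m)/2$, $\xi=\ln(1/m)$ and $Q=Q_{F+\delta^4}$.

(a) $(1-X_0)Q_{\eps_1/2}$ is negligible, and
\beq\label{X}
\|[L,X_t]Q\|\le C_\alpha,\qquad Q\big(\dot X_t+i[L,X_t]\big)Q\gtrapprox0 .
\eeq

(b) $\|A_tQ\|+\eta\|\dot A_tQ\|\le C\sqrt{p\alpha}$. For unit $\varphi$ in the subspace $F\le E\le F+\delta^4$,
\[
(p+2-2\xi)\re\la WX_t\ra/N\lessapprox\la i[L,A_t]\ra+(m\xi+Cp\delta^2)\la X_t\ra+Cp\delta^6 .
\]}

\pf Define
\[
d(w)=N^{-1/2}\inf\big\{|w-T_su|:\ u\in\GG_{\eps_1},\ |s|\le\sqrt{pN}\big\},\qquad
\mathcal U=\{d<\eta,\ \tilde m>\delta/4\}.
\]
Let $w\in\mathcal U$, and take any pair $(u,s)$ in the infimum with $|w-T_su|<\eta\sqrt N$. By (\ref{good}),
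\beq\label{bump}
\big|U_w(s')-e^{-|s'-s|^2/2N}\big|\le4\eta\qquad\text{for }|s'|\le\sqrt{pN}.
\eeq
Put $m'=e^{-|s|^2/2N}$. Taking $s'=0$ gives $|m'-\tilde m|\le4\eta$. Hence $m'\ge\delta/8$ and $|s|\le\frac12\sqrt{pN}$. The restriction on $s$ in the definition of $d$ is thus inactive, and $D_\mu d=0$ on $\mathcal U$.

By (\ref{bump}), every maximizer of $U_w$ on the ball $|s'|\le\sqrt{pN}$ satisfies $|s'-s|<5\sqrt{\eta N}$. In that smaller ball $|T_{-s'}w-u|\le11\sqrt{\eta N}$, so (\ref{spread}) gives $\|\Sigma_w(s')-1\|\le1/2$. The maximizer is therefore unique, and in this proof we call it $P(w)$. It is smooth on $\mathcal U$, with $D_\mu P_\nu=\delta_{\mu\nu}$. The formula for $dP$ in (\ref{P}) still holds, so $|\DD P|\le C\sqrt N$.

Both functions in (\ref{bump}) have Hessians of norm at most $C/N$. Their gradients at $0$ thus differ by at most $C\sqrt{\eta/N}$, which means that $|\tilde v-m's|\le C\sqrt{\eta N}$. Bounding the concave function $m'\ln(1/m')$ by its tangent at $m$, we get
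\beq\label{tangent}
\frac{\tilde v\cdot P}{2N}\le m'\ln(1/m')+Cp\sqrt\eta\le m+(\xi-1)\tilde m+Cp\delta^8\qquad\text{on }\mathcal U .
\eeq

Let $\vartheta$ vanish below $\delta/3$, equal $1$ above $\delta/2$, and be linear in between. Set
\[
\chi_t=\vartheta(\tilde m)\min\Big\{1,\Big(1-\frac{4(d-t)}\eta\Big)_+\Big\},\qquad
a=\chi_t\,\tilde h\cdot P,\qquad X_t=\hat\chi_t,\qquad A_t=\frac{\hat a}{2N}.
\]
Both symbols are supported in $\mathcal U$. The set $\EE=\{\tilde m>\delta/2\}$ is likely at energy $F+\delta^4$, with $k_0=1/2-\delta/3$. Indeed, the operator of its indicator is diagonal in the $\sigma^x$ basis, and Hoeffding's inequality applies to each basis vector. On $\EE$ we have $D_\mu\chi_t=0$ and $D_\mu a=\chi_t\tilde h_\mu$.

(a) The symbol $\chi_0$ equals $1$ on $\GG_{\eps_1}$, which gives the first claim. Lemma 2 with $f=0$ shows that $[W,X_t]Q$ is negligible. Since $\DD\tilde m=0$ and $|\DD d|\le1$, we have $|\DD\chi_t|\le4/\eta$ and $\dot\chi_t+\DD\chi_t\ge0$ almost everywhere. This gives (\ref{X}).

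(b) The norm bounds follow from (\ref{hsmall}). Apply (\ref{virial}) with $f_\mu=\chi_t\tilde h_\mu$. Since $|\nabla\chi_t|\le C_\alpha/\sqrt N$, formula (\ref{prod}) gives $\hat f_\mu=\frac12\{h_\mu,X_t\}+\hat e_\mu$ with $\sum_\mu e_\mu^2\le C_\alpha/N$. The terms $\hat e_\mu$ give a small contribution by Cauchy--Schwarz, because $|\nabla V|\le1$ and $\|W\varphi\|\le2N$. The commutator $[h_\mu,X_t]Q$ is negligible. By (\ref{V}), the left side of (\ref{virial}) is therefore $2p\re\la WX_t\ra/N$ up to a small error.

On the right side,
\[
-\DD a=\chi_t\tilde v\cdot P-\chi_t\tilde h\cdot\DD P-(\DD\chi_t)\tilde h\cdot P .
\]
By (\ref{hsmall}), the last two terms have expectation at most $CN\sqrt{p\alpha}/\eta\le N\delta^8$. For the first term we use (\ref{tangent}), and then (\ref{prod}) for the symbol $\chi_t\tilde m$. The result is
\[
p\re\la WX_t\ra/N\lessapprox\la i[L,A_t]\ra+m\la X_t\ra+(\xi-1)\re\la(1-2K/N)X_t\ra+Cp\delta^8 .
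\]
Now substitute $1-2K/N=m-2(E-F)+2W/N$. The claim follows from
$2|\la(E-F)X_t\ra|\le2\delta^4\la X_t\ra^{1/2}\le\delta^2\la X_t\ra+\delta^6$.\epf

\paragraph*{An adiabatic bound without a gap.---}
The commutators in Lemmas 3 and 4 average out in time. The state then stays below any curve $F(\rho)$ whose slope $F'$ exceeds the remaining terms.

Let $g(x)$ be proportional to $x^{10}(1-x)^{10}$ on $[0,1]$ and zero elsewhere, with $\int g^2=1$. Put $\zeta(x)=(\int_x^\infty g^2)^{1/2}$, so that $2\zeta\zeta'=-g^2$. For a width $\Delta>0$, we write $g$, $\zeta$ and $\zeta'$ also for these functions of the operator $(E-F)/\Delta$. Given the evolving state $\psi$ and operators $0\le X_t\le1$, define
\beq
\MM=\la\zeta\psi,X_t\,\zeta\psi\ra\le\|Q_{F+\Delta}\psi\|^2 .
\eeq

\stat{Lemma 5}{Let $\rho$ cross an interval of length at most $1$ at speed $1/\tau$. Assume that $F\ge0$, $F+\Delta\le1$ and $0\le F'\le p$, and that $\tau$, $1/\tau$ and $1/\Delta$ are at most powers of $\ln N$. Let $X_t$ satisfy (\ref{X}) with $Q=Q_{F+\Delta}$, and put $Z=pW/N-F'$. Then
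\beq\label{flux}
\dot\MM\gtrapprox-\frac1{\tau\Delta}\re\la g\psi,ZX_t\,g\psi\ra\ge-\frac{Cp}{\tau\Delta}\|g\psi\|^2 .
\eeq
Suppose also that $\re\la ZX_t\ra\lessapprox\la i[L,A_t]\ra+e_0$ for all unit vectors in the subspace $F\le E\le F+\Delta$, with $\|A_tQ\|+\tau\|\dot A_tQ\|\le a_0$. Then, up to a small error, $\MM$ decreases during the interval by at most
\beq\label{loss}
C\Big(\frac{e_0}\Delta+\frac{p\,a_0}{\tau\Delta^2}\Big).
\eeq}

\pf The operators $g,\zeta,\zeta'$ are compactly supported $C^9$ functions of $R=(1+E)^{-1}$, with derivatives bounded by powers of $1/\Delta$. Represent them as Fourier integrals in $R$. By Lemma 1(c), they commute with $Z=p(E-K/N)-F'$ up to small errors. Also $\partial_\rho R=-pR(E-K/N)R$ commutes with $R$ up to a small error. Duhamel's formula then gives
\beq\label{der}
\dot\zeta\approx\frac{\zeta'Z}{\tau\Delta},\qquad\dot g\approx\frac{g'Z}{\tau\Delta}.
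\eeq
Note that $\|QZ\|\le3p$. In the same way, a Fourier integral in $E$ and the first bound in (\ref{X}) show that $[\zeta,X_t]Q$ and $[g,X_t]Q$ are small.

Since $\zeta$ commutes with $L$,
\[
\dot\MM=2\re\la\psi,\dot\zeta X_t\zeta\psi\ra+\la\zeta\psi,(\dot X_t+i[L,X_t])\zeta\psi\ra .
\]
The last term is $\gtrapprox0$ by (\ref{X}). The commutation properties give $2\zeta'ZX_t\zeta\approx-g^2ZX_tQ\approx-gZX_tg$. This proves (\ref{flux}).

Under the additional hypothesis, $\dot\MM\gtrapprox-\big(\la g\psi,i[L,A_t]g\psi\ra+Ce_0\big)/\tau\Delta$. By (\ref{der}),
\[
\Big|\la g\psi,i[L,A_t]g\psi\ra-\frac d{dt}\la g\psi,A_tg\psi\ra\Big|\le\frac{Cp\,a_0}{\tau\Delta}.
\]
Integration over a time at most $\tau$ gives (\ref{loss}).\epf

\paragraph*{The schedule.---}
We now prove the theorem. The annealing has three stages.

{\it i) From $r=\ln N$ to $r=1$.} Let $q=2C_1+1$ and $F=C_2\alpha r^{-q}$, so that $F'=qF$. For small $\alpha$ we have $p>2q$. Choose the absolute constant $C_2\ge1$ so that $C_1(\alpha e^{-cr}+\alpha r^{-p/2})\le F$ for all $r\ge1$. Take $X_t=1$, let $\Delta$ be the initial value of $F$, and let $\tau=(\ln N)^{2q+1}$.

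By Hoeffding's inequality, $\la+|V^p|+\ra\le C_p(\ln N)^{p/2}$. The initial mean of $E$ is thus $O((\ln N)^{-p/2})=o(F)$, and Markov's inequality gives $\MM=1-o(1)$. On each unit interval of $\rho$, use Lemma 3(a) at energy $F+\Delta\le2F$, with $\eps=\eps_0$ and a fixed $u$. The hypothesis of Lemma 5 then holds with $e_0=0$ and $a_0=C$. Each of the $O(\ln\ln N)$ intervals costs $O(1/\ln N)$. At $r=1$ we still have $\MM=1-o(1)$, with $F=C_2\alpha$.

{\it ii) From $F=C_2\alpha$ to $F=\delta/4$.} Let $F$ solve
\beq\label{ode2}
F'=2F+C_3\big(F^{5/4}+\sqrt{\alpha F}\big)+\eps_1\,1_{F\ge\eps_1/4},
\eeq
with a large absolute constant $C_3$. Keep $\tau$ and $\Delta$ until $F=\eps_1/4$. At that moment, switch to
\[
\tau=\alpha^{1/4},\qquad\Delta=\eps_1/4 .
\]
Enlarging $\Delta$ does not decrease $\MM$. The new value of $\tau$ is kept until the end of the annealing.

Divide this stage into at most $Cp$ intervals on each of which $F$ at most doubles. On each interval use Lemma 3(b) at energy $F+\Delta$, with $\eps$ equal to eight times the smallest value of $F$. Lemma 5 applies with $e_0=0$ and $a_0=C\sqrt\alpha$. The loss before the switch is $o(1)$. After it,
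\beq\label{M2}
1-\MM\le\frac{Cp^2\sqrt\alpha}{\tau\eps_1^2}+o(1)\le\delta^{100}.
\eeq

From the switch on we also follow a second quantity $\MM_*$. It is built from the operators $X_t$ of Lemma~4, with $t$ counted from the switch, from the constant curve $F_*=\delta/2$, and from the width $\delta^4$. We check below that $t\le\eta/4$ throughout. At the switch, $\MM_*=1-o(1)$ by Lemma 4(a). By (\ref{M2}), the weight of $\psi$ on $E>\delta/2$ stays below $\delta^{100}$ during this stage. Integrating the last bound in (\ref{flux}) gives $\MM_*\ge1-\delta^{90}$ at the end of the stage.

{\it iii) From $m=1-\delta$ to $m=\delta$.} Continue $F_*=(1-m)/2$ by
\beq\label{ode3}
F_*'=\frac{p\,m\xi}{p+2-2\xi}+C_4p\delta^2,\qquad\xi=\ln(1/m)\le p/1000,
\eeq
with a large absolute constant $C_4$. Multiply the inequality and the operator $A_t$ of Lemma 4(b) by $p/(p+2-2\xi)$. This factor and its derivative in $\rho$ are bounded, and $\tau\le\eta$. So Lemma 5 applies with $e_0=Cp\delta^6$ and $a_0=C\sqrt{p\alpha}$. The loss of $\MM_*$ on a unit interval of $\rho$ is at most $Cp\delta^2$.

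It remains to compute the final value $\rho_f$. Write (\ref{ode2}) as $F'=2F(1+\omega)$. Then $\omega\ge0$ and $\int\omega\,dF/F\le C$. Since $1/(1+\omega)\ge1-\omega$, stage ii) increases $\rho$ by at least $\frac12\ln(\delta/\alpha)-C$.

In stage iii) we have $m\xi\ge\delta/2$. Equation (\ref{ode3}) thus reads $\xi'=2\xi(1+\omega)$, with $-1/2\le\omega\le4\xi/p+Cp\delta$. The variable $\xi$ runs from about $\delta$ to $\ln(1/\delta)$, so again $\int\omega\,d\xi/\xi\le C$. This stage increases $\rho$ by at least $\frac12\ln[\ln(1/\delta)/\delta]-C$. The lower bounds on $\omega$ show that each of the two stages has length at most $Cp$. Altogether,
\beq
\frac12\ln\frac{\ln(1/\alpha)}\alpha-C\le\rho_f\le Cp .
\eeq
The time elapsed since the switch is at most $Cp\alpha^{1/4}\le\eta/4$, as required. At the end, $\MM_*\ge1-Cp^2\delta^2$.

The final state therefore has weight at most $Cp^2\delta^2$ outside ${\rm ran}\,Q_1$. For a unit vector in that subspace, $\la(V/r_f)^p\ra\le1$, where $r_f=e^{-\rho_f}$. Markov's inequality and the triangle inequality give
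\[
{\rm Prob}(V>e\,r_f)\le2e^{-p}+Cp^2\delta^2\le\delta .
\]
By (\ref{V}), this is (\ref{main}). The rescaled time is at most $(\ln N)^{2q+2}$ for large $N$. The original time is larger by a factor at most $r_f^{-p}$, which depends only on $\alpha$. Finally, $\alpha/\ln(1/\alpha)$ is increasing, and it is at most $c\kappa^2$ at $\alpha=c\kappa^2\ln(1/\kappa)$ for small $\kappa$. This gives the last assertion of the theorem.\epf

\paragraph*{Conclusions.---}
For the symmetric binary perceptron with Gaussian patterns, small margin and cost $NV^p$, we have established the following.
{\it i)} Transverse-field annealing finds solutions in polylogarithmic time up to a density of order $\kappa^2\ln(1/\kappa)$, the scale of the overlap gap barrier. The isolation of typical solutions does not stop it.
{\it ii)} With probability close to one, the state keeps an extensive transverse magnetization throughout the schedule. It thus remains on configurations with many low-cost neighbors, which is a dynamical form of the selection of large clusters found in~\cite{FSZ}.
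{\it iii)} A bound on the pressure is enough for success, and no information on the gap is needed.

The proof uses the smoothing of the maximum, the power $p$ and the fast final part of the schedule. It does not cover the cost that counts violated constraints, and we do not know whether an arbitrarily slow schedule gains the same logarithm. We have proved no lower bound for thermal annealing. The barrier of~\cite{GKPX} concerns stable classical algorithms, so it also remains open whether quantum annealing must fail at a larger multiple of $\kappa^2\ln(1/\kappa)$.

\end{document}
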